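# A Short Proof of the Profitability Bound for Delayed Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle attacker with margin $\epsilon$ starts corrupting a UCB learner after $T_1$ clean rounds and continues for $T_2$ rounds. The main theorem of *Delayed Adversarial Attacks on Stochastic Bandits* says that the target arm then receives at least about $T_2-\Delta T_1/\epsilon$ pulls, where $\Delta$ is its gap to the best arm. We prove this by writing one inequality at the last pull of each arm and summing. The proof treats all competitors of the target alike and needs no analysis of the clean phase. It gives an explicit finite-horizon bound, and it recovers the original inequality, constants included, for all large horizons when the best arm is unique and the denominators are positive. Counterexamples show that the original statement is false without these provisos. We also give short proofs of tightness and of the success threshold.

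## 1 Introduction

A bandit algorithm acts on the rewards it is shown, so anyone who can alter those rewards can steer it. The oracle attack of Jun et al. (2018) makes every other arm look worse than a chosen target by a margin $\epsilon$. If it runs from the first round, UCB plays the target almost always. The paper *Delayed Adversarial Attacks on Stochastic Bandits*, cited here as DAA, asks what a late start costs the attacker. Its main result, DAA Theorem 4.4, says that each clean round costs about $\Delta/\epsilon$ target pulls.

The proof in DAA has one lemma for the optimal arm and another for the remaining arms. Each posits a lower bound on a pull count in order to freeze the confidence radius. The second also needs to know how often a suboptimal arm was played before the attack.

These steps can be avoided by measuring rewards from the mean of the target and tracking sums instead of averages. Up to noise, a clean pull adds at most $\Delta$ to an arm's sum, and a corrupted pull subtracts $\epsilon$. The target is never corrupted, so UCB abandons any other arm whose sum becomes appreciably negative. However the clean rounds were distributed, they add at most $\Delta T_1$ in total. This pays for about $\Delta T_1/\epsilon$ corrupted pulls.

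### 1.1 Original Contributions

- We turn this accounting into a short proof of a finite-horizon bound (Theorem 4.3) and deduce the exact inequality of DAA (Corollary 4.4). The only external tool is Hoeffding's maximal inequality.
- DAA Theorem 4.4 is printed with no restrictions on its parameters, and in that form it cannot be proved. Proposition 4.5 shows that each proviso of Corollary 4.4 is needed.
- The same accounting handles ϵ-greedy (Theorem 4.6). It also gives tightness for any number of arms (Theorem 5.1), whereas the tightness proof in DAA treats two.

**Related Works.** Reward attacks on stochastic bandits were studied by Jun et al. (2018) and Liu and Shroff (2019). We take the delayed model, the bound and the threshold from DAA. The workshop paper of Olivieri et al. (2024) also announces tight bounds for delayed attacks on UCB; our comparison of proofs is with DAA.

Inspecting an arm's last pull on a concentration event is a textbook way to analyze the UCB algorithm of Auer et al. (2002); see Slivkins (2019, Chapter 1). The dyadic bound in Lemma 4.1 is also classical; see Jamieson et al. (2014) for such bounds in bandits.

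The closest related result is by Feng et al. (2020). If an arm with gap $g$ can inflate its rewards by a total of $C$, they bound its expected number of UCB pulls by $\max\{3C/g,\,81\sigma^2\log T/g^2\}+3$. Our clean phase can be viewed as such an inflation of the attacked instance, but the factor $3$ loses the threshold. Mendelson and Tadmor (2025) use the inertia of empirical means to prove regret lower bounds. For offline attacks, Zeng et al. (2026) solve a quadratic index inequality like ours, and they compare indices at a late target pull as we do in Section 5. Our contribution is the simplification that these familiar tools allow in the delayed model.

## 2 Preliminaries

There are $K\ge2$ arms and $T\ge K$ rounds. Arm $i$ has an i.i.d. reward sequence $r_{i,1},r_{i,2},\dots$ with mean $\mu_i$, and its $k$-th pull generates $r_{i,k}$. Rewards are $\sigma^2$-sub-Gaussian with $\sigma>0$, meaning that $\mathbb E e^{\lambda(r_{i,k}-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Let $N_i(t)$ count the pulls of $i$ in the first $t$ rounds, and put
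$$\Delta_{i,j}=\mu_i-\mu_j,\qquad S_i(n)=\sum_{k\le n}(r_{i,k}-\mu_i).$$

Let $o$ be an optimal arm and $\tau$ the target. As in DAA, $\tau$ has the smallest mean and $\Delta:=\Delta_{o,\tau}>0$. Shifting all rewards by a constant changes no decision of our learners, so we assume
$$\mu_\tau=0,\qquad\text{and hence}\qquad \mu_i=\Delta_{i,\tau}\in[0,\Delta].$$

Both learners begin by pulling each arm once, and they break ties arbitrarily. Let $\hat\mu_i$ be the average of the rewards shown so far for arm $i$, and $N_i$ their number. UCB pulls an arm maximizing the *index*
$$\hat\mu_i+\frac{b}{\sqrt{N_i}},\qquad b:=3\sigma\sqrt{\log T}.$$
In round $t$, ϵ-greedy explores a uniformly random arm with probability $1/t$. Otherwise it pulls an arm maximizing $\hat\mu_i$.

## 3 Delayed-Attack Framework

Fix $\epsilon>0$ and write $T=T_1+T_2$. The first $T_1$ rounds are clean. In the last $T_2$ rounds, the attacker subtracts $\Delta_{i,\tau}+\epsilon$ from each reward of every arm $i\ne\tau$, so the shown reward has mean $-\epsilon$. Denote the pull counts in the two phases by
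$$n_i=N_i(T_1),\qquad m_i=N_i(T)-N_i(T_1).$$
We measure profitability by $m_\tau$, which DAA writes as $N_\tau(t^A\to T)$. The attack is *successful* if the target receives $\Omega(T)$ pulls.

To state DAA Theorem 4.4, put $B=\sigma^2\big(2\log(2KT/\delta)+9\log T\big)$ and
$$\eta_o=\sqrt{\frac{\epsilon B}{\Delta T_1}},\qquad \eta_i=\sqrt{\frac{\epsilon B}{\Delta_{i,\tau}\log T_1}}\quad(i\ne o,\tau).$$
It asserts that, for UCB, with probability at least $1-\delta$,
$$m_\tau\ \ge\ T_2-\frac{\Delta+\eta_o}{\epsilon-\eta_o}\,T_1-\sum_{i\ne o,\tau}\frac{\Delta_{i,\tau}+\eta_i}{\epsilon-\eta_i}\log T_1. \tag{$\star$}$$

## 4 Theoretical Analysis

All proofs are in Appendix A. For $\delta\in(0,1)$, define
$$a=\sigma\min\left\{\sqrt{2\log\frac{2KT}{\delta}},\ \ 2\sqrt{\log\frac{2K\log_2(2T)}{\delta}}\right\}$$
and the event
$$E=\big\{|S_i(n)|\le a\sqrt n\ \text{ for all } i \text{ and all } n\le T\big\}.$$
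The first entry of the minimum is the usual radius. The second serves only to match the constants in $(\star)$.

**Lemma 4.1.** *We have $\mathbb P(E)\ge1-\delta$.*

### 4.1 Profitability Analysis for UCB

Put $u=(a+b)/\epsilon$ and $\kappa=\sqrt{1+\Delta/\epsilon}$. If $E$ holds and $a\le b$, the index of the target is never negative. Every other arm therefore needs a nonnegative index to be pulled again. Applied at the last pull, this gives the following bound.

**Lemma 4.2.** *Suppose that $E$ holds and $a\le b$. Under UCB, every $i\ne\tau$ satisfies*
$$m_i\le 1+u^2+\frac{\mu_i}{\epsilon}n_i+u\sqrt{\Big(1+\frac{\mu_i}{\epsilon}\Big)n_i}.$$

Summing over the arms gives the main result.

**Theorem 4.3.** *Let $0\le T_1\le T$ and $2KT^{-7/2}\le\delta<1$. Under UCB, with probability at least $1-\delta$,*
$$m_\tau\ \ge\ T_2-\frac{\Delta}{\epsilon}T_1-\sum_{i\ne\tau}\left(1+u^2+\min\Big\{\kappa u\sqrt{T_1},\ \frac{(\Delta+\epsilon)u^2}{4\Delta_{o,i}}\Big\}\right),$$
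*where the second entry of the minimum is $+\infty$ if $\Delta_{o,i}=0$.*

Here $u\le6\sigma\sqrt{\log T}/\epsilon$, so the sum is $O(\sqrt{T_1\log T}+\log T)$, even if several arms are optimal. In particular $m_\tau\ge T_2-\Delta T_1/\epsilon-o(T)$, which is DAA Corollary 4.5. The theorem also implies $(\star)$ itself.

**Corollary 4.4.** *Fix $\epsilon$, $\delta$ and an instance with a unique optimal arm. There is a $T_0$ with the following property. For every $T\ge T_0$ and every $T_1$ that makes the denominators in $(\star)$ positive, UCB satisfies $(\star)$ with probability at least $1-\delta$.*

None of these provisos can be removed.

**Proposition 4.5.** *Corollary 4.4 becomes false under any one of the following changes:*

1. *negative denominators are allowed;*
2. *$T_0$ is required to be independent of $\delta$;*
3. *tied optimal arms are allowed, or $T_0$ is required to be independent of the gaps.*

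The discrepancy comes from three steps in the proof in DAA. Its inequality (19) assumes that the target's index is optimistic, which needs a lower bound on $\delta$. The display after its (20) bounds $\sqrt y+\sqrt z$ by $\sqrt{y+z}$. Its (31) takes $n_i\le\log T_1$ regardless of the gaps. Remark A.1 shows that Lemma 4.2 contains repaired versions of both DAA lemmas at finite horizons.

### 4.2 Analysis for ϵ-Greedy

For ϵ-greedy we inspect the last greedy pull of each arm. This gives a counterpart of DAA Theorem 4.8, with an arbitrarily small constant $\theta$ in place of its confidence terms.

**Theorem 4.6.** *Fix an instance, $\epsilon$, $\delta$ and $\theta\in(0,\epsilon)$. For all sufficiently large $T_1$ and all $T\ge T_1$, with probability at least $1-\delta$, ϵ-greedy satisfies*
$$m_\tau\ge T_2-\frac{\Delta+\theta}{\epsilon-\theta}T_1-K-2\log T.$$

## 5 Successfulness Threshold

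The accounting also runs in reverse. The learner collects nearly $\Delta T_1$ in the clean phase, and the attacker must cancel nearly all of it before the target looks best. Write $[y]_+=\max\{y,0\}$.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.3, with probability at least $1-\delta$,*
$$m_\tau\le\Big[T_2-\frac\Delta\epsilon T_1\Big]_++O\big(T^{2/3}\log^{1/3}T\big).$$
*The implied constant depends only on $K,\sigma,\Delta,\epsilon$.*

**Corollary 5.2.** *Fix an instance, $\epsilon$ and $\alpha\in(0,1)$. Let $T_1=\lfloor\alpha T\rfloor$ and $\alpha^*=\epsilon/(\epsilon+\Delta)$. For both learners, as $T\to\infty$, the ratios $m_\tau/T$ and $N_\tau(T)/T$ converge in probability to $[1-\alpha/\alpha^*]_+$.*

Thus the oracle attack succeeds exactly when $\alpha<\alpha^*$. These results recover DAA Theorem 5.2 and DAA Corollaries 5.1 and 5.3.

## 6 Conclusions

The profitability bound follows from two facts: the index of the target stays above its true mean, and the clean pull counts sum to $T_1$. No information about the learner's choices before the attack is needed. Such information enters only in the proof of tightness.

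## References

Anonymous (DAA). Delayed adversarial attacks on stochastic bandits. Manuscript under double-blind review.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Z. Feng, D. C. Parkes, and H. Xu. The intrinsic robustness of stochastic bandits to strategic manipulation. In *ICML*, 2020. arXiv:1906.01528.

K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil' UCB: An optimal exploration algorithm for multi-armed bandits. In *COLT*, 2014.

K.-S. Jun, L. Li, Y. Ma, and X. Zhu. Adversarial attacks on stochastic bandits. In *NeurIPS*, 2018. arXiv:1810.12188.

F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. In *ICML*, 2019.

G. Mendelson and E. Tadmor. Fooling algorithms in non-stationary bandits using belief inertia. arXiv:2511.05620, 2025.

Olivieri et al. Delayed adversarial attacks on stochastic multi-armed bandits. In *ICML Workshops*, 2024.

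A. Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272, 2019.

Q. Zeng, M. Poon, X. Dai, Q. Zhang, and J. Zuo. Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.

## A Omitted Proofs

**Proof of Lemma 4.1.** Hoeffding's maximal inequality for independent centered $\sigma^2$-sub-Gaussian summands states that, for $y>0$,
$$\mathbb P\Big(\max_{k\le n}|S_i(k)|>y\Big)\le2e^{-y^2/(2n\sigma^2)}.$$
If $a$ is given by the first entry of the minimum, take $y=a\sqrt n$ and sum over the $KT$ pairs $(i,n)$. Otherwise, a violation at some $n\in[2^j,2^{j+1})$ implies $\max_{k\le2^{j+1}}|S_i(k)|>a2^{j/2}$. This has probability at most $2e^{-a^2/(4\sigma^2)}=\delta/(K\log_2(2T))$. Sum over $i$ and $0\le j\le\log_2T$. ∎

### A.1 UCB

**Proof of Lemma 4.2.** We may assume $m_i\ge2$, so the last pull of $i$ is chosen by the index rule. Just before it, arm $i$ has $x=m_i-1$ corrupted samples and $N=n_i+x$ samples in all. The target is uncorrupted, so its index is at least $(b-a)/\sqrt{N_\tau}\ge0$. The index of $i$ is then nonnegative too. Multiplying it by $N$ gives
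$$0\le\mu_in_i-\epsilon x+S_i(N)+b\sqrt N,\qquad\text{so}\qquad x\le\frac{\mu_i}{\epsilon}n_i+u\sqrt N. \tag{1}$$
Adding $n_i$ gives $\sqrt N(\sqrt N-u)\le(1+\mu_i/\epsilon)n_i$. Hence $\sqrt N\le u+\sqrt{(1+\mu_i/\epsilon)n_i}$. Substitute this into (1). ∎

**Proof of Theorem 4.3.** The condition on $\delta$ gives $a\le b$. On $E$, Lemma 4.2 and $\mu_i=\Delta-\Delta_{o,i}$ yield
$$m_i\le\frac\Delta\epsilon n_i+1+u^2+\Big(\kappa u\sqrt{n_i}-\frac{\Delta_{o,i}}{\epsilon}n_i\Big)\qquad(i\ne\tau).$$
The bracket is at most $\kappa u\sqrt{T_1}$. Maximizing it as a quadratic in $\sqrt{n_i}$ shows that it is also at most $(\Delta+\epsilon)u^2/(4\Delta_{o,i})$. Now sum, using $\sum_{i\ne\tau}n_i\le T_1$ and $\sum_{i\ne\tau}m_i=T_2-m_\tau$. ∎

**Proof of Corollary 4.4.** We only need to compare the two bounds. Put $v=\sqrt B/\epsilon$ and $q=\eta_o/\epsilon<1$. Since $\kappa^2\ge\Delta/\epsilon$, we have $q\ge v/(\kappa\sqrt{T_1})$. Using $1/(1-q)\ge1+q+q^2$,
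$$\frac{\Delta+\eta_o}{\epsilon-\eta_o}T_1=\Big(\frac{\kappa^2}{1-q}-1\Big)T_1\ \ge\ \frac\Delta\epsilon T_1+\kappa v\sqrt{T_1}+v^2. \tag{2}$$
For large $T$, Theorem 4.3 applies. As $o$ is the only optimal arm, it gives
$$T_2-m_\tau\le\frac\Delta\epsilon T_1+\kappa u\sqrt{T_1}+u^2+R,$$
where $R=1$ if $K=2$ and $R=O(\log T)$ otherwise. The sum in $(\star)$ is nonnegative, so it suffices to show $R\le(v-u)\sqrt{T_1}$.

Since $B\ge11\sigma^2\log T$ and $a=O(\sqrt{\log\log T})$,
$$v-u\ge\big(\sqrt{11}-3-o(1)\big)\frac{\sigma\sqrt{\log T}}{\epsilon}\longrightarrow\infty.$$
This settles $K=2$. If $K\ge3$, the condition $\eta_i<\epsilon$ forces $\log T_1>B/(\epsilon\Delta)$. So $T_1$ is at least a fixed positive power of $T$, and $\sqrt{T_1}\ge R$ for large $T$. ∎

**Remark A.1.** Suppose that $E$ holds, $a\le b$ and $\mu_i>0$. Let $L>0$ be any upper bound on $n_i$, and put $\eta=(a+b)\sqrt{\epsilon/(\mu_iL)}$. If $\eta<\epsilon$, computation (2) holds with $(\mu_i,L,u)$ in place of $(\Delta,T_1,v)$. Lemma 4.2 then gives
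$$m_i\le1+\frac{\mu_i+\eta}{\epsilon-\eta}\,L.$$
This is the bound of DAA Lemmas 4.2 and 4.3, with the radii added correctly, a valid bound on $n_i$, and the final pull counted.

### A.2 ϵ-Greedy

At the start of a round $t>K$, let $\bar\mu_i=\hat\mu_i-S_i(N_i)/N_i$ be the average for arm $i$ with the noise removed. It equals $\mu_i$ in the clean phase, and $\bar\mu_\tau=0$ throughout. Call round $t$ *$\theta$-good* if $t>K$ and the pulled arm $i$ has $\bar\mu_i\ge\max_j\bar\mu_j-\theta$.

**Proof of Theorem 4.6.** Each of the following holds with probability at least $1-\delta/3$, for suitable constants $n_0$ and $t_0\ge K$ and for large $T$.

- We have $|S_i(n)|\le\theta n/2$ for all $i$ and all $n\ge n_0$. This follows from the strong law of large numbers.
- Every arm is explored at least $n_0$ times by round $t_0$. This follows from the second Borel–Cantelli lemma, since $\sum_t1/(Kt)=\infty$.
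- There are at most $2\log T$ exploration rounds. This follows from Chebyshev's inequality, since their number has mean and variance at most $\log T$.

When all three hold, every greedy round after $t_0$ is $\theta$-good. Let $T_1\ge t_0$, and consider the last greedy pull of $i\ne\tau$ in the second phase, if there is one. If $x$ corrupted pulls of $i$ precede it, then $\mu_in_i-\epsilon x\ge-\theta(n_i+x)$. Hence $x\le(\Delta+\theta)n_i/(\epsilon-\theta)$. Sum over $i$, then add the last greedy pulls and the exploration rounds. ∎

### A.3 Successfulness Threshold

**Proof of Theorem 5.1.** Let $F$ be the number of rounds that are not $\theta$-good. We first show that, for either learner and any $\theta>0$,
$$m_\tau\le\max\Big\{F,\ \ T_2-\frac\Delta\epsilon T_1+\frac{2\theta T+\Delta F}{\epsilon}\Big\}. \tag{3}$$
If $m_\tau>F$, the target is pulled in some good round of the second phase. At that round every $\bar\mu_j\le\theta$, so $\sum_jN_j\bar\mu_j\le\theta T$. In this sum, each good clean round contributes at least $\Delta-\theta$, and each other clean round at least $0$. The second phase contributes at least $-\epsilon(T_2-m_\tau)$. Therefore
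$$\Delta T_1-\theta T-\Delta F-\epsilon(T_2-m_\tau)\le\theta T,$$
which proves (3).

For UCB on $E$, the index of arm $i$ lies in $[\bar\mu_i,\ \bar\mu_i+2b/\sqrt{N_i}]$. A round is thus good whenever the pulled arm has $N_i\ge4b^2/\theta^2$, and so $F\le K(1+4b^2/\theta^2)$. Take $\theta=(\log T/T)^{1/3}$. ∎

**Proof of Corollary 5.2.** We have $(T_2-\Delta T_1/\epsilon)/T\to1-\alpha/\alpha^*$ and $m_\tau\ge0$. For UCB, combine Theorems 4.3 and 5.1 with $\delta=1/T$. For ϵ-greedy, the proof of Theorem 4.6 gives $F\le t_0+2\log T$ with probability at least $1-\delta$. Combine that theorem with (3), let $T\to\infty$, and then let $\theta,\delta\to0$. Finally, if $\theta<\Delta$, no clean pull of the target is good. So $N_\tau(T)-m_\tau\le F$, and the two ratios have the same limit. ∎

### A.4 Counterexamples

**Proof of Proposition 4.5.**

*Part 1.* Take $K=2$, fix $T_1\ge1$ and let $T$ grow. Then $\eta_o>\epsilon$, and $(\star)$ asserts $m_\tau>T_2$, which is impossible.

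*Part 2.* Take $K=2$, $\sigma=\epsilon=1$, $T_1=\lfloor T/4\rfloor$ and $\delta=T^{-5}$. Let $o$ always pay $1$, and let $\tau$ be standard Gaussian. Then $\eta_o\to0$, and $(\star)$ asserts $m_\tau\ge T/2-o(T)$. The index of $o$ always exceeds $-1$. So if the first reward of $\tau$ is below $-1-b$, the target is never pulled again. This has probability $T^{-9/2+o(1)}$, which exceeds $\delta$ for large $T$.

*Part 3.* Fix $\delta$, and take $K=3$, $\epsilon=1$, $\sigma=1/4$ and $T=T_1^2\to\infty$. Let the arms pay the constants $3$, $3-g$ and $0$, where $0\le g\le1/T$. Then $\eta_o\to0$ and $\eta_2^2\to11/24$, so the denominators are positive. Since $B=(11/9+o(1))b^2$, inequality $(\star)$ asserts
$$m_1+m_2\le3T_1+\big(\sqrt{176/27}+o(1)\big)\,b\sqrt{T_1}. \tag{4}$$

In the clean phase, the target is pulled again only if $b/\sqrt{N_\tau}\ge3$, so $n_\tau=O(b^2)$. Whenever arms $1$ and $2$ have different counts in that phase, their bonuses differ by at least $b/(2T_1^{3/2})>g$. The one with fewer pulls is then preferred. Hence $|n_1-n_2|\le1$, and both counts equal $T_1/2-O(b^2)$.

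Suppose that (4) holds. Then arms $1$ and $2$ are pulled $O(T_1)$ times in all, and the index of the target at its last pull is $O(b/T_1)$. Let $x_i\le m_i$ count the corrupted pulls of arm $i\in\{1,2\}$ at that moment. Comparing indices gives
$$3n_i-x_i+b\sqrt{n_i+x_i}\le O(b).$$
This first gives $x_i\ge3n_i-O(b)$, and then $x_i\ge3n_i+(2-o(1))\,b\sqrt{n_i}$. Summing over the two arms,
$$m_1+m_2\ge3T_1+\big(\sqrt8-o(1)\big)\,b\sqrt{T_1}.$$
Since $8>176/27$, this contradicts (4). So $(\star)$ fails on every run for large $T$. The choice $g=0$ gives tied optimal arms. The choice $g=1/T$ shows that $T_0$ must depend on the gaps. ∎
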